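# Nearly tight bounds on the number of Frank–Wolfe subproblems for approximate directional stationarity: √q with randomization, q without

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Frank–Wolfe algorithm can be adapted to compute directionally stationary points of a minimum of $q$ functions with $\alpha$-Hölder gradients over a convex and compact set. The known adaptation solves up to $q$ linear subproblems per iteration. We determine how much of this work is necessary when the functions are fully known, the set is reached only through linear minimization, and the dimension is unrestricted. The goal is a point at which every active function has Frank–Wolfe gap at most $\varepsilon$. Let $K$, of order $\varepsilon^{-(1+\alpha)/\alpha}$, be the usual iteration bound. We give a randomized variant that solves $\mathcal O((q+\sqrt q\,K)\log^2(2q))$ subproblems in expectation, and we construct instances on which every randomized method needs $\Omega(q+\sqrt q\,K)$. For deterministic methods the optimal number is $\Theta(q+qK)$.

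**Keywords** Nonsmooth Optimization, Frank–Wolfe Algorithm, Directional Stationarity, Oracle Complexity.

## 1 Introduction

The Frank–Wolfe (FW) algorithm [10] handles a feasible set through a linear minimization oracle (LMO), and the number of calls to this oracle is the natural measure of its cost. De Oliveira [4] showed that the algorithm also applies to the nonsmooth class of upper-$C^{1,\alpha}$ functions, where it reaches Clarke stationarity within tolerance $\varepsilon$ in $\mathcal O(\varepsilon^{-(1+\alpha)/\alpha})$ calls. For the problem

$$\min_{x\in X} f(x),\qquad f(x)=\min_{i=1,\dots,q}F_i(x),\tag{1}$$

with $X$ convex and compact and every piece $F_i$ known and $\alpha$-Hölder smooth, he also gave a variant that attains the stronger property of d(irectional)-stationarity [4, Alg. 2]. That variant calls the LMO once for every nearly active piece, hence up to $q$ times per iteration.

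The same overhead is familiar in difference-of-convex programming [17]. Proposed remedies include (a) sampling one nearly active piece [17]; (b) perturbing the point of linearization [9]; (c) screening the active gradients by random sketches [16]; and (d) exploring random feasible directions [1, 11]. These methods are designed to give d-stationary cluster points almost surely. Finite-time guarantees appear in [12], under curvature assumptions on $X$ and with access to it other than an LMO.

Lower bounds on LMO calls are known for convex objectives [13, 14, 15, 18, 20]. The nonconvex lower bounds of [2, 3] count queries to an unknown objective, so they do not apply when the pieces are known. We are not aware of an earlier lower bound in terms of $q$ for (1) in the LMO model.

We show that the factor $q$ can be reduced to $\sqrt q$, up to logarithms, and no further. We also show that the reduction requires randomization.

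### Contributions and organization

Theorem 2 in Section 2 gives the dimension-free number of LMO calls needed to pass the stopping test of [4, Alg. 2]. The deterministic bounds match up to a constant depending on $\alpha$. The randomized bounds match up to a further factor $\log^2(2q)$. The lower bounds place no span or convex-hull restriction on the method. For $q=1$ they show that the rate of [4, Thm. 7] is optimal for every $\alpha\in(0,1]$.

Section 3 presents the randomized algorithm. It pools many gradients into one call, an idea that comes from group testing [5]. Section 4 constructs the hard instances, following the chain principle of [3], whose LMO form appears in [13]. Two auxiliary proofs are given in the Appendix.

A similar gap between $q$ and $\sqrt q$ is known for finite sums [7, 19]. There, component gradients are counted and the gain comes from variance reduction. Here gradients are free.

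### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{co}$ for the convex hull, $e_i$ for coordinate vectors and $[m]=\{1,\dots,m\}$. The letter $C$ denotes positive constants that depend only on $\alpha$ and may change from line to line. We fix a nondecreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## 2 Main definitions, oracle model and complexity

Let $f^*=\min_X f$ and $I(x)=\{i:F_i(x)=f(x)\}$. For $x\in X$ define

$$\theta_i(x)=\max_{z\in X}\langle\nabla F_i(x),x-z\rangle,\qquad \theta(x)=\max_{i\in I(x)}\theta_i(x).$$

We call $x\in X$ *$\varepsilon$-d-stationary* if $\theta(x)\le\varepsilon$. This is the stopping test of [4, Alg. 2]. By [4, Eq. (6)], it is equivalent to $f'(x;z-x)\ge-\varepsilon$ for all $z\in X$.

▶ **Definition 1** (Instances and algorithms). *Fix $\alpha\in(0,1]$, an integer $q\ge1$ and $\ell,D,\Delta>0$. An instance, in any dimension $n$, consists of*

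- *differentiable functions $F_1,\dots,F_q$ on $\mathbb R^n$ with $\|\nabla F_i(x)-\nabla F_i(y)\|\le\ell\|x-y\|^\alpha$;*
- *a convex and compact set $X$ of diameter at most $D$, and $x^0\in X$ with $f(x^0)-f^*\le\Delta$;*
- *an LMO, that is, a map sending each $c\in\mathbb R^n$ to a minimizer of $\langle c,\cdot\rangle$ over $X$.*

*An algorithm knows the parameters, $x^0$ and the functions $F_i$ in full. It learns about $X$ only by calling the LMO. Its queries and its output are otherwise arbitrary.*

Throughout, we set

$$\kappa=\ell D^{1+\alpha},\qquad K=\frac{\min\{\Delta,\kappa\}}{\varepsilon}\Big(\frac{\kappa}{\varepsilon}\Big)^{1/\alpha}.$$

▶ **Theorem 2.** *Let $0<\varepsilon\le\Delta/2$, and consider the task of finding an $\varepsilon$-d-stationary point on every instance of Definition 1.*

*(a) There is a randomized algorithm that always succeeds and makes at most $C(q+\sqrt q\,K)\log^2(2q)$ calls in expectation.*

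*(b) If an algorithm makes at most $\nu$ calls and succeeds with probability at least $2/3$, then $\nu\ge(q+\sqrt q\,K)/C$.*

*(c) For deterministic algorithms, $C(q+qK)$ calls suffice and $(q+qK)/C$ calls are necessary.*

By Markov's inequality, (b) also bounds the expected number of calls of an algorithm that always succeeds.

Both upper bounds use the same two operations. The *warm start* calls the LMO at each $\nabla F_i(x^0)$ and moves to the point with the smallest value of $f$ among $x^0$ and the $q$ answers. A *step* is available when $z\in X$ satisfies $\langle\nabla F_i(x),z-x\rangle\le-\varepsilon/4$ for some $i\in I(x)$. It replaces $x$ by

$$x+\tau(z-x),\qquad \tau=\min\{1,(\varepsilon/(8\kappa))^{1/\alpha}\}.$$

▶ **Lemma 3.** *After the warm start, at most $K_1:=8\min\{\Delta,2\kappa\}/(\tau\varepsilon)\le C(1+K)$ steps are possible.*

**Proof.** The Hölder condition gives $|F_i(y)-F_i(x)-\langle\nabla F_i(x),y-x\rangle|\le\ell\|y-x\|^{1+\alpha}$. Thus $F_i$ is within $\kappa$ of its linearization at $x^0$ on $X$, and the $i$-th answer minimizes $F_i$ over $X$ up to $2\kappa$. After the warm start we therefore have $f(x)-f^*\le\min\{\Delta,2\kappa\}$.

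As in [4, Lem. 5], a step decreases $f$ by at least $\tau\varepsilon/4-\kappa\tau^{1+\alpha}\ge\tau\varepsilon/8$. Finally, $K_1\le2$ if $\tau=1$, and $K_1\le16\cdot8^{1/\alpha}K$ otherwise. ◀

Calling the LMO at every active gradient either certifies $\theta(x)\le\varepsilon$ or provides a step. This proves the upper bound in (c). Apart from the warm start, it is the mechanism of [4, Alg. 2].

## 3 Fewer linear minimizations via a pooled FW algorithm

An answer of the LMO can be useful even if it gives no descent. If two active pieces have different slopes toward it, a small move in that direction deactivates one of them. We call the LMO at random combinations of gradients. Either the answers deactivate many pieces, or they point to a short list of pieces worth testing individually.

The algorithm keeps a point $x$ and a list $P$ of points of $X$ with $x\in\mathrm{co}\,P$. Write

$$g_i=\nabla F_i(x),\qquad \delta_i(z)=\langle g_i,z-x\rangle.$$

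Let $J$ be the set of $i\in I(x)$ for which $(\delta_i(z))_{z\in P}$ is lexicographically smallest. Let $\bar g$ and $\bar\delta(z)$ be the averages of $g_i$ and $\delta_i(z)$ over $J$, and let $\underline\delta(z)=\min_{i\in J}\delta_i(z)$. Without optimizing constants, set

$$N=\lceil\sqrt q\,\rceil+3,\qquad \Lambda=\lceil12800\ln(2q)\rceil,\qquad W=\varepsilon N/6400.$$

A *pooled call* draws a pool $S\subset J$, containing each index independently with probability $1/N$, and calls the LMO at $\sum_{i\in S}(g_i-\bar g)$. Different pools are drawn independently. An answer $z$ is *wide* if

$$\sum_{i\in J}\big(\delta_i(z)-\underline\delta(z)\big)\ge W.$$

**Algorithm 1** Pooled Frank–Wolfe Algorithm

1. Obtain $x$ from the warm start and set $P=(x)$.
2. Begin an iteration by computing $J$.
3. *(Split.)* Make $\Lambda$ pooled calls. If some answer is wide, append one such answer to $P$ and go to line 2.
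4. Make $\Lambda N$ pooled calls. The score of $i\in J$ is the number of these calls with $i\in S$ and a wide answer. Let $J^*$ consist of $\min\{|J|,800N\}$ indices of highest score.
5. Call the LMO at $\bar g$ and at $g_i$ for each $i\in J^*$. If some answer $z$ has $\underline\delta(z)\le-\varepsilon/4$, go to line 7 with this $z$.
6. *(Full test.)* Call the LMO at $g_i$ for each $i\in J$. If $\max_{i\in J}\theta_i(x)\le\varepsilon/2$, stop and return the point $\hat x$ of Lemma 4. Otherwise take an answer $z$ with $\underline\delta(z)<-\varepsilon/2$.
7. *(Step.)* Append $z$ to $P$, replace $x$ by $x+\tau(z-x)$ and go to line 2.

▶ **Lemma 4.** *If $\max_{i\in J}\theta_i(x)\le\varepsilon/2$, then an $\varepsilon$-d-stationary point $\hat x$ can be found without further calls.*

**Proof.** Let $P=(z^1,\dots,z^m)$ and $z_\lambda=\sum_k\lambda^kz^k/\sum_k\lambda^k$. For small $\lambda>0$, the minimizers of $\delta_i(z_\lambda)$ over $i\in I(x)$ are exactly the members of $J$. Fix such a $\lambda$ and put $\hat x=x+t(z_\lambda-x)$. For small $t>0$, first-order expansion gives $I(\hat x)\subset J$. Moreover,

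$$\theta_i(\hat x)\le\theta_i(x)+tD\|g_i\|+\kappa t^\alpha.$$

It suffices to take $t$ so small that the last two terms add up to at most $\varepsilon/2$ for all $i\in J$. All the conditions on $\lambda$ and $t$ can be checked without the LMO. ◀

We need a small-deviation inequality in the spirit of Feige [8]. Its proof, by the standard fourth-moment method, is in Appendix A.1.

▶ **Lemma 5.** *Let $N\ge4$ be an integer, let $u_1,\dots,u_m\ge-1$ have sum $1$, and let $\xi_i$ be independent Bernoulli variables of mean $1/N$. Then $\mathbb P(\sum_i\xi_iu_i\le3/4)\ge1/100$.*

▶ **Lemma 6.** *Suppose that an iteration begins with $\max_{i\in J}\theta_i(x)>\varepsilon/2$. Conditionally on the past, it reaches line 6 with probability at most $1/q$.*

**Proof.** Let $j$ attain the maximum, and let $z^*\in X$ satisfy $\delta_j(z^*)=-\theta_j(x)$. Line 5 provides a step if $j\in J^*$. It also does so if $\bar\delta(z^*)\le-\varepsilon/4$, since the answer $z$ at $\bar g$ has $\underline\delta(z)\le\bar\delta(z)\le\bar\delta(z^*)$. We may thus assume that $|J|>800N$ and $\bar\delta(z^*)>-\varepsilon/4$.

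Let $\varphi$ be the probability that a pooled call has a wide answer, and let $\varphi_i$ be this probability conditioned on $i\in S$. We first show that $\varphi_j\ge1/200$.

The numbers $u_i=\delta_i(z^*)-\bar\delta(z^*)$, $i\in J$, have sum zero, and their minimum is $u_j<-\varepsilon/4$. Condition on $j\in S$. Lemma 5, applied to $u_i/|u_j|$ for $i\ne j$, shows that $\sum_{i\in S}u_i\le-\varepsilon/16$ with probability at least $1/100$. The conditional mean of $|S|$ is at most $2|J|/N$, so $|S|\le400|J|/N$ except with probability $1/200$. When both inequalities hold, the answer $z$ satisfies

$$-|S|\big(\bar\delta(z)-\underline\delta(z)\big)\le\sum_{i\in S}\big(\delta_i(z)-\bar\delta(z)\big)\le\sum_{i\in S}u_i\le-\frac{\varepsilon}{16}.$$

Hence $|J|(\bar\delta(z)-\underline\delta(z))\ge W$, so $z$ is wide. This proves $\varphi_j\ge1/200$.

If $\varphi\ge1/800$, the iteration passes line 3 with probability at most $e^{-\Lambda/800}\le1/q$. Suppose then that $\varphi<1/800$. The centered and normalized indicators of the events $\{i\in S\}$ are orthonormal. Bessel's inequality for the indicator of a wide answer gives

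$$\sum_{i\in J}(\varphi_i-\varphi)^2\le(N-1)\varphi.$$

Consequently at most $800N$ indices have $\varphi_i\ge1/400$.

The score of $i$ is binomial with mean $\Lambda\varphi_i$. By Chernoff's bounds, the score of $j$ exceeds $3\Lambda/800$ except with probability $e^{-\Lambda/6400}\le(2q)^{-2}$. With the same error bound, any given $i$ with $\varphi_i<1/400$ scores below $3\Lambda/800$. A union bound shows that $j\in J^*$ with probability at least $1-1/q$. ◀

It remains to count the splits. Pieces that were separated can become tied again after a step. The next result shows that Hölder continuity limits how fast this happens.

▶ **Lemma 7.** *Every run of Algorithm 1 has at most $C(q+\sqrt q\,K)\log(2q)$ splits.*

**Proof.** Define a pseudometric on $[q]$ by

$$d(i,j)=\max_{z,z'\in P}\langle g_i-g_j,z-z'\rangle.$$

It vanishes on $J\times J$. Let $\mathcal B(i,r)$ be its closed balls, and set

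$$\Psi=\sum_{i=1}^q\int_0^W\log_2|\mathcal B(i,r)|\,dr\ \in\ [0,\,qW\log_2q].$$

Charging to logarithms of ball sizes is a device from metric decompositions; see [6]. Appending a point to $P$ can only increase $d$, so it cannot increase $\Psi$.

Moving $x$ in a step changes every distance by at most $2\ell(\tau D)^\alpha D\le\varepsilon/4$. Each new ball of radius $r$ then lies in the old ball of radius $r+\varepsilon/4$. Thus a step increases $\Psi$ by at most $(q\varepsilon/4)\log_2q$.

A split with answer $z$ replaces $J$ by $J'=\{i\in J:\delta_i(z)=\underline\delta(z)\}$. While $x$ is fixed, at most $\log_2q$ splits have $|J'|<|J|/2$.

In any other split, match each $i\in J\setminus J'$ with a distinct $i'\in J'$, and put $\mu_i=\delta_i(z)-\underline\delta(z)$. Before the split, $i$ and $i'$ have the same balls. After it, their distance is at least $\mu_i$, because $x\in\mathrm{co}\,P$. For $r<\mu_i/2$, their new balls are therefore disjoint subsets of one old ball. The product of the two ball sizes drops by a factor of at least $4$. Since $z$ is wide, $\Psi$ drops by at least

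$$\sum_{i\in J\setminus J'}\min\{\mu_i,2W\}\ge W.$$

By Lemma 3, the number of splits is at most $(K_1+1)\log_2q+(1+1600K_1/N)\,q\log_2q$. ◀

**Proof of Theorem 2(a).** By Lemmas 3 and 7, every run has at most $C(q+\sqrt q\,K)\log(2q)$ iterations. Its output is correct by Lemma 4.

Line 3 costs $\Lambda$ calls per iteration. Lines 4 and 5 are executed at most $K_1+1$ times, and each execution costs at most $C\sqrt q\log(2q)$ calls. The warm start and the last full test cost at most $2q$ calls together. By Lemma 6, the other full tests cost at most one call per iteration in expectation. Summing these bounds proves (a). ◀

## 4 Lower bounds via a chain of locks

We begin with the additive term $q$, which is already needed for linear pieces.

▶ **Proposition 8.** *Under the assumptions of Theorem 2(b), $\nu\ge q/5$.*

**Proof.** In $\mathbb R^q$, let $x^0=0$, $\gamma=D/(4q)$ and $F_i(x)=2\varepsilon x_i/\gamma$. For $j$ uniform in $[q]$, let

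$$X_j=\gamma\,\mathrm{co}\big(\{0,\ \mathbf 1-2e_j\}\cup\{2qe_i:i\ne j\}\big).$$

Here $f(0)-f^*=2\varepsilon\le\Delta$. On $X_j$ we have $x_j\le0\le x_i$ for $i\ne j$. So $j$ is always active, and $\theta_j(x)=2\varepsilon(1+x_j/\gamma)$. A correct output therefore has $j$ as its only negative coordinate.

Given a query $c$, let $i^*$ be the first index minimizing $c_i$, and put $\mu=\max\{0,-c_{i^*}\}$. The default answer is $2q\gamma e_{i^*}$ if $\mu>0$, and $0$ otherwise. Let the LMO return it whenever it is a minimizer over $X_j$. This can fail only if $j=i^*$ or

$$2c_j>\sum_ic_i+2q\mu\ge\|c\|_1,$$

hence for at most two values of $j$.

Fix the random bits of the algorithm and run it on default answers. The true run differs from this one for at most $2\nu$ values of $j$, and its output is correct for at most one $j$. Thus $(2\nu+1)/q\ge2/3$, which gives $\nu\ge q/5$ for $q\ge4$.

Finally, $\nu\ge1$ for every $q$. Without a call, $X_j$ cannot be distinguished from $X=\{0\}$, and these two sets have no correct output in common. ◀

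### Locks

Let $p=\lfloor\sqrt q\rfloor\ge\sqrt q/2$. We use $p^2$ pieces, indexed by $i=(u,v)\in[p]^2$, and repeat one of them to reach $q$. We call $u$ the row of $i$. Let $E=\mathbb R^p\times\mathbb R^{p\times p}$, with basis vectors $e_u$ and $e_{uv}$, and set $h_{(u,v)}=e_u+e_{uv}$.

▶ **Definition 9.** *A lock is a triple $(j,s,\mathcal D)$, where $j\in[p]^2$, $s\in E$, and $\mathcal D$ is a finite list in $E$ that starts with $0$. All these vectors have norm at most $3$, and*

$$\langle h_i,s\rangle\ge\langle h_j,s\rangle=-1,\qquad \langle h_i,d\rangle\ge\langle h_j,d\rangle=0\qquad\text{for all } i\in[p]^2,\ d\in\mathcal D.$$

The vector $s$ is a descent direction for piece $j$. The members of $\mathcal D$ are decoys that hide it from the LMO.

Put $s^{(u,v)}=e_u-2e_{uv}$. Let $\mathcal D^*$ list $0$ and then all midpoints $(s^i+s^{i'})/2$, where $i\ne i'$ share a row. Obtain $\mathcal D^j$ from $\mathcal D^*$ by deleting the midpoints of the row of $j$. For $w\in E$, let $d(w)$ be the first minimizer of $\langle w,\cdot\rangle$ in $\mathcal D^*$.

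▶ **Lemma 10.** *(a) Each $(j,s^j,\mathcal D^j)$ is a lock. For every $w\in E$ there is a set $\mathcal E(w)$ of at most $2p$ indices such that, for $j\notin\mathcal E(w)$,*

$$d(w)\in\mathcal D^j\qquad\text{and}\qquad\langle w,s^j\rangle\ge\langle w,d(w)\rangle.$$

*(b) Given at most $p^2/2$ vectors of $E$, there is a lock $(j,s,(0))$ with $s$ orthogonal to all of them.*

**Proof.** (a) The product $\langle h_i,s^j\rangle$ equals $-1$ for $i=j$, equals $1$ for the other indices in the row of $j$, and equals $0$ elsewhere. Together with $\|s^j\|=\sqrt5$, this gives the lock conditions.

Put into $\mathcal E(w)$ one minimizer of $i\mapsto\langle w,s^i\rangle$ from each row. If $d(w)\ne0$, add the whole row of $d(w)$. Let $j\notin\mathcal E(w)$, and let $j'$ be the chosen minimizer in its row. Then $d(w)\in\mathcal D^j$, and $\langle w,s^j\rangle\ge\langle w,(s^j+s^{j'})/2\rangle\ge\langle w,d(w)\rangle$.

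(b) Let $\Pi$ be the orthogonal projector of $\mathbb R^{p\times p}$ onto the orthogonal complement of the second components of the given vectors. Its trace is at least $p^2/2$, so its largest diagonal entry $\Pi_{jj}$ is at least $1/2$. Take $s=(0,-\Pi e_j/\Pi_{jj})$. Then $\|s\|^2=1/\Pi_{jj}\le2$. Since $\Pi_{ij}^2\le\Pi_{ii}\Pi_{jj}\le\Pi_{jj}^2$, we have $\langle h_i,s\rangle=-\Pi_{ij}/\Pi_{jj}\ge-1$, with equality for $i=j$. ◀

### The objective

We want to force an algorithm to open $T$ locks in succession. Adding $T$ similar terms, as in [3], would multiply the Hölder constant by about $T^{(1-\alpha)/2}$. We use instead a smooth binary decision tree, constructed in Appendix A.2. Its variables $r=(r_1,\dots,r_T)$ record progress and select one of the inputs $\psi=(\psi_0,\dots,\psi_{T-1})$. We write $\partial_k$ for $\partial/\partial r_k$.

▶ **Lemma 11.** *Let $T\ge2$ be a power of $2$. There are a number $A$ with $8\le A\le CT^{1/(1+\alpha)}$ and a smooth function*

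$$\Phi(r,\psi)=\Phi(r,0)+\sum_{k=0}^{T-1}\beta_k(r)\psi_k\qquad\text{on }\ \mathbb R_+^T\times[-2,2]^T$$

*with the following properties.*

*(a) $|\Phi|\le CT$, $\beta_k\ge0$ and $\sum_k\beta_k\le1$. If $k\ge1$ and $\beta_k(r)>0$, then $r_k>2$.*

*(b) $\partial_k\Phi\le0$, with equality when $r_k\le1/2$. At every point, the $r_k$ with $\partial_k\Phi\ne0$ have sum at most $A$.*

*(c) At every point with $r_T<1$, either $\partial_k\Phi\le-1$ for some $k$, or $\beta_k(r)=1$ and $r_{k+1}<1$ for some $k$.*

*(d) Let each $r_k(x)$ be the norm of a block of coordinates of $x$. Let each $\psi_k(x)\in[-2,2]$ be smooth, with gradient and Hessian bounded in norm by an absolute constant. Then the gradient of $x\mapsto\Phi(r(x),\psi(x))$ is $\alpha$-Hölder with constant $C$.*

Fix such a $T\ge8$ and a number $R\ge4A$, and set

$$Q=6Rp,\qquad m=\lceil(4TQ)^2\rceil,\qquad B=20qTm.$$

The variable $x$ consists of *slots* $(t_{k,b},y_{k,b})\in\mathbb R\times E$, for $0\le k\le T$ and $b\in[B]$. Let $r_k(x)=\|(t_{k,b})_{b\in[B]}\|$.

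Put $\sigma(u)=\int_0^u\chi(2-|v|)\,dv$. This function is nondecreasing, with $|\sigma|\le2$, $u\sigma'(u)\ge-2$, and $\sigma'=1$ on $[-1,1]$. Define $\psi_{0,i}(x)=\sigma(\langle h_i,y_{0,1}\rangle)$ and, for $1\le k<T$,

$$\psi_{k,i}(x)=\sum_{b=1}^B\chi\Big(\frac{6\,t_{k,b}^2}{1+r_k(x)^2}-3\Big)\,\sigma(\langle h_i,y_{k,b}\rangle).\tag{2}$$

The pieces are

$$F_i(x)=\Phi\big(r(x),(\psi_{k,i}(x))_{k}\big).$$

The ratios $t_{k,b}^2/(1+r_k^2)$ have sum less than $1$ over $b$. Hence near any point at most one term of (2) is nonzero. These ratios have gradients and Hessians bounded by absolute constants. Lemma 11(d) therefore shows that every $\nabla F_i$ is $\alpha$-Hölder with constant $C$.

### The feasible set

The objective contains no hidden data. The set $X$ depends on hidden locks $(j_k,s_k,\mathcal D_k)$, $0\le k<T$, and on hidden *keys* $b_1,\dots,b_T\in[B]$. Put $b_0=1$ and call the slots $(k,b_k)$ *true*. Let $\mathbf e_k$ be the unit vector of the coordinate $t_{k,b_k}$, and let $\iota_k$ embed $E$ as the coordinates $y_{k,b_k}$.

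Form a list $V$ of vectors, each with a rank. For $k=0,\dots,T-1$ in turn, append

- the vectors $R\,\iota_k(d)$ for $d\in\mathcal D_k$, with rank $k$;
- the *$k$-th exit* $R(\iota_k(s_k)+\mathbf e_{k+1})$, with rank $k+1$;
- the vector $R\,\mathbf e_{k+1}$, with rank $k+1$.

The list starts with the vector $0$, of rank $0$. Every $v\in V$ has $\|v\|\le\sqrt{10}R$ and $\|v\|_1\le Q$. Let

$$Z=\{z:\ \|z\|_1\le Q,\ \|z\|_\infty\le Q/m,\ z=0\text{ on the true slots}\},$$

$$X=\mathrm{co}\bigcup_{v\in V}\big(v+(T-\operatorname{rank}v)Z\big),\qquad x^0=0.$$

The set $Z$ will make the LMO prefer low ranks unless the query singles out a key. It is small, since $\|z\|\le Q/\sqrt m\le1/(4T)$ on $Z$. Consequently every $x\in X$ can be written as

$$x=v+z,\qquad v\in\mathrm{co}\,V,\quad\|z\|\le1/4,\quad z=0\text{ on the true slots}.\tag{3}$$

In particular, the polytope $X$ has diameter at most $7R$.

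▶ **Lemma 12.** *If $x\in X$ and $r_T(x)<1$, then $\theta(x)\ge R/8$.*

**Proof.** By (3), $t_{k,b_k}\ge0$ and $t_{k,b_k}^2\ge r_k^2-1/16$. If $k\ge1$ and $\beta_k>0$, then $r_k>2$. The ratio $t_{k,b}^2/(1+r_k^2)$ then exceeds $2/3$ for $b=b_k$ and is below $1/2$ for all other $b$. So, whenever $\beta_k>0$,

$$\psi_{k,i}=\sigma(\langle h_i,y_{k,b_k}\rangle)\quad\text{in a neighborhood of }x.\tag{4}$$

Suppose first that some $k$ has $\beta_k=1$ and $r_{k+1}<1$, and let $j=j_k$. By (3), $y_{k,b_k}$ equals $ts_k$ plus a nonnegative combination of members of $\mathcal D_k$, where $0\le t\le t_{k+1,b_{k+1}}<1$. By Definition 9, the minimum of $\langle h_i,y_{k,b_k}\rangle$ over $i$ is $-t$, and it is attained at $j$. Thus $j\in I(x)$. As $\sigma'(-t)=1$ and $\partial_{k+1}\Phi\le0$, the $k$-th exit $v$ satisfies $\langle-\nabla F_j(x),v\rangle\ge R$.

If there is no such $k$, let $j$ be any active index.

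In both cases set $\Gamma=\max_k(-\partial_k\Phi)$, evaluated at the arguments that define $F_j(x)$. In the second case, $\Gamma\ge1$ by Lemma 11(c). If $\Gamma>0$ is attained at $k$, then $r_k>1/2$ and so $t_{k,b_k}\ge r_k/2$. By (4), this gives $\langle-\nabla F_j(x),R\mathbf e_k\rangle\ge R\Gamma/2$.

With $\Gamma'=\max\{1,\Gamma\}$, we conclude that some $v\in V\subset X$ has $\langle-\nabla F_j(x),v\rangle\ge R\Gamma'/2$. On the other hand, Lemma 11(a), (b) and (4) give

$$\langle\nabla F_j(x),x\rangle\ge\sum_kr_k\,\partial_k\Phi-2\ge-A\Gamma'-2.$$

Since $R\ge4A\ge32$, we obtain $\theta_j(x)\ge R/4-2\ge R/8$. ◀

We now specify the LMO. For a query $c$, let $\mathcal H(c)$ consist of the $m$ coordinates outside the true slots on which $|c_a|$ is largest, with ties broken by a fixed order. Let $z(c)$ equal $-(Q/m)\operatorname{sign}c_a$ on these coordinates and $0$ elsewhere. It minimizes $\langle c,\cdot\rangle$ over $Z$, with value

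$$-\omega,\qquad\omega=\frac Qm\sum_{a\in\mathcal H(c)}|c_a|.$$

The LMO selects the first $v\in V$ that minimizes the *cost* $\langle c,v\rangle+\omega\operatorname{rank}v$. It returns $v+(T-\operatorname{rank}v)z(c)$, which minimizes $\langle c,\cdot\rangle$ over $X$.

For $k<T$, define $\mathcal H_k(c)$ in the same way as $\mathcal H(c)$, but excluding only the true slots $0,\dots,k$. Call $c$ *$k$-blind* if $\mathcal H_k(c)$ misses the true slots $k+1,\dots,T$.

▶ **Lemma 13.** *Let $c$ be $k$-blind, let $w\in E$ be its component on $y_{k,b_k}$, and let $d$ be the first minimizer of $\langle w,\cdot\rangle$ in $\mathcal D_k$.*

*(a) The answer is unchanged if $\mathcal H(c)$ is replaced by $\mathcal H_k(c)$ and $V$ is cut off after the $k$-th exit.*

*(b) If $\langle w,s_k\rangle\ge\langle w,d\rangle$, one may also delete the $k$-th exit and the vectors $R\iota_k(d')$ with $d'\ne d$.*

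**Proof.** Blindness gives $\mathcal H(c)=\mathcal H_k(c)$. It also gives $|c_a|\le\omega/Q$ on the true slots $k+1,\dots,T$. Every vector after the $k$-th exit is supported on these slots and has rank at least $1$. Its cost is therefore at least $-\omega+\omega=0$, which is the cost of the first entry of $V$. This proves (a).

In (b), the $k$-th exit costs at least $R\langle w,s_k\rangle-\omega+(k+1)\omega\ge R\langle w,d\rangle+k\omega$. This is the cost of the earlier entry $R\iota_k(d)$. By the choice of $d$, that entry is also preferred to every other $R\iota_k(d')$. ◀

The rules in Lemma 13 can be applied to any query, blind or not. We call the result of rule (a) the *opening answer*. It depends only on $c$, the keys $b_0,\dots,b_{k+1}$ and the locks $0,\dots,k$. We call the result of rule (b) the *default answer with decoy $d$*. It depends only on $c$, $d$, the keys $b_0,\dots,b_k$ and the locks $0,\dots,k-1$.

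▶ **Proposition 14.** *Say that a run succeeds if it outputs $x\in X$ with $\theta(x)<R/8$.*

*(a) For every randomized algorithm making $\nu\le\sqrt q\,T/32$ calls, there are keys and locks for which it succeeds with probability less than $1/2$.*

*(b) For every deterministic algorithm making $\nu\le qT/8$ calls, there are keys and locks for which it fails.*

**Proof.** Draw $b_1,\dots,b_T$ independently and uniformly. We simulate the oracle in phases $k=0,\dots,T-1$. In phase $k$, let $w$ denote the component of the current query on $y_{k,b_k}$.

For (a), draw $j_0,\dots,j_{T-1}$ independently and uniformly, and use the locks of Lemma 10(a). A query with $j_k\notin\mathcal E(w)$ receives the default answer with decoy $d(w)$. The first query with $j_k\in\mathcal E(w)$ receives the opening answer and ends the phase.

For (b), the first $\lfloor p^2/2\rfloor$ queries of phase $k$ receive the default answer with decoy $0$. Lock $k$ is then chosen by Lemma 10(b), with $s_k$ orthogonal to their components $w$. The next query receives the opening answer and ends the phase. If the algorithm stops earlier, choose the current lock in the same way and the later locks arbitrarily.

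In both simulations, the history up to a query or an output made in phase $k$ does not depend on $b_{k+1},\dots,b_T$. Hence each query fails to be $k$-blind with probability at most $m/B$. An output made before the last phase ends has $t_{T,b_T}>\max_{b\ne b_T}t_{T,b}$ with probability at most $1/B$. The probability that any of these events occurs is at most $(\nu m+1)/B\le1/10$.

Suppose that none of them occurs and that the algorithm stops before the last phase ends. By Lemmas 10 and 13, the simulation coincides with the run on the true LMO of $X$. By (3), a point $x\in X$ with $r_T(x)\ge1$ has $t_{T,b_T}>1/4\ge\max_{b\ne b_T}t_{T,b}$. The output is therefore either infeasible or has $r_T<1$. In the latter case, the run fails by Lemma 12.

In (b), a completed phase uses more than $p^2/2\ge q/8$ calls, so the last phase cannot end. The algorithm thus fails for some choice of keys.

In (a), extend the run by dummy queries. Call a phase *long* if it lasts more than $p/4$ calls or is never reached. Condition on the keys, the random bits of the algorithm and $j_0,\dots,j_{k-1}$. The queries made in phase $k$ under default answers are then fixed. The sets $\mathcal E(w)$ of the first $\lfloor p/4\rfloor$ of them cover at most $p^2/2$ indices. So phase $k$ is long with conditional probability at least $1/2$.

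If all phases end within $\nu\le pT/16$ calls, then fewer than $T/4$ of them are long. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/8}\le e^{-1}$. The success probability, averaged over keys and locks, is at most $e^{-1}+1/10<1/2$. ◀

**Proof of the lower bounds in Theorem 2.** Choose $C_1\ge1$, depending only on $\alpha$, such that the gradients $\nabla F_i$ have Hölder constant $C_1$, $f(0)-f^*\le C_1T$, and $4A\le C_1T^{1/(1+\alpha)}$. Set

$$R=\Big(\frac{\kappa}{784\,C_1\varepsilon}\Big)^{1/\alpha},\qquad\gamma=\frac D{7R},\qquad\mu=\frac{16\varepsilon}R.$$

Replace $X$ by $\gamma X$ and $F_i$ by $\mu F_i(\cdot/\gamma)$. The diameter is now at most $D$, and the Hölder constant is at most $\mu C_1\gamma^{-1-\alpha}\le\ell$. All gaps are multiplied by $\mu$, so the threshold $R/8$ becomes $2\varepsilon$.

The remaining requirements are $\mu C_1T\le\Delta$ and $R\ge4A$. They hold if

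$$T\le T^*:=\min\Big\{\frac{R\Delta}{16\,C_1\varepsilon},\ \Big(\frac R{C_1}\Big)^{1+\alpha}\Big\},$$

and $T^*\ge K/C$.

If $T^*\ge8$, take for $T$ the largest power of $2$ not exceeding $T^*$. Proposition 14 then gives $\nu\ge\sqrt q\,K/C$ for randomized algorithms and $\nu\ge qK/C$ for deterministic ones. If $T^*<8$, then $K\le C$, and the same bounds follow from Proposition 8. That proposition also supplies the additive term $q$. ◀

▶ **Corollary 15.** *Let $2\varepsilon\le\Delta\le\ell D^{1+\alpha}$ and $q=1$. In the model of Definition 1, reaching FW gap at most $\varepsilon$ with probability $2/3$ requires at least $\Delta\,\ell^{1/\alpha}(D/\varepsilon)^{(1+\alpha)/\alpha}/C$ calls.*

In this range, the bound of [4, Thm. 7] is therefore optimal in $\Delta$, $\ell$, $D$ and $\varepsilon$, even for a smooth objective known in full. That bound holds for Clarke stationarity with any number of pieces. So, as $\varepsilon\to0$, passing from Clarke to directional stationarity multiplies the optimal cost by a factor of order $q$ for deterministic methods. For randomized methods the factor is $\sqrt q$, up to $\log^2(2q)$.

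We do not know whether the logarithmic factor is needed. The hard instances have dimension polynomial in $q$ and $\kappa/\varepsilon$ for fixed $\alpha$, so they do not settle the case of fixed dimension. Finally, one may ask for small gaps at all nearly active pieces as well. The lower bounds remain valid for that stricter test, but Theorem 2(a) makes no claim about it.

## A Appendix

### A.1 Proof of Lemma 5

Let $U$ index the $N$ largest of those $u_i$ that exceed $1$, or all of them if there are fewer than $N$. Let $a$ be the maximum of $1$ and the numbers $u_i$ with $i\notin U$. Put

$$Y=\sum_{i\notin U}(\xi_i-1/N)u_i,\qquad v=\mathbb EY^2.$$

The terms of $Y$ are independent, centered and bounded by $a$ in absolute value. Hence $\mathbb EY^4\le3v^2+a^2v$.

If $v\le a^2/4$, Cantelli's inequality gives $\mathbb P(Y\le a/2)\ge1/2$. Otherwise $\mathbb EY^4\le7v^2$, and the Hölder and Cauchy–Schwarz inequalities give

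$$\sqrt{v/7}\le\frac{v^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\,\mathbb E\max\{-Y,0\}\le2\sqrt{v\,\mathbb P(Y\le0)}.$$

In both cases $\mathbb P(Y\le a/2)\ge1/28$.

Independently of $Y$, all $\xi_i$ with $i\in U$ vanish with probability at least $(1-1/N)^N\ge(3/4)^4>0.28$. So with probability at least $1/100$,

$$\sum_i\xi_iu_i=Y+\frac1N\Big(1-\sum_{i\in U}u_i\Big)\le\frac a2+\frac14-\frac1N\sum_{i\in U}u_i.$$

If $a=1$, the right-hand side is at most $3/4$. If $a>1$, then $|U|=N$ and $u_i\ge a$ on $U$, so it is negative. ◀

### A.2 Proof of Lemma 11

Write $T=2^L$, and define scales $a_0,\dots,a_L$ by

$$a_l^{1+\alpha}=2^{\,l+\frac\alpha2\min\{l,L-l\}}.$$

Then $a_0=1$ and $a_L=T^{1/(1+\alpha)}$. The ratios $a_{l+1}/a_l$ lie between $2^{(1-\alpha/2)/(1+\alpha)}>1$ and $2^{(1+\alpha/2)/(1+\alpha)}<2$. Both $a_l$ and $2^l/a_l$ therefore grow geometrically. Together with the definition of $a_l$, this gives

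$$\sum_la_l\le Ca_L,\qquad\sum_l\frac{a_l}{2^l}\le C,\qquad\sum_{h\le l}\frac{2^h}{a_h}\le C\frac{2^l}{a_l},\qquad\sum_l\frac{2^l}{a_l^{1+\alpha}}\le C.\tag{5}$$

Let $A=8\sum_la_l$. For $u\ge0$, put

$$\lambda_l(u)=1-\chi(u/a_l-1),\qquad\rho_l(u)=\chi(u/a_l-2),\qquad\pi_l(u)=\int_0^u\chi(2v/a_l-1)\,\chi(4-v/a_l)\,dv.$$

At most one of $\lambda_l(u)$ and $\rho_l(u)$ is nonzero. Moreover $0\le\pi_l\le4a_l$, and $\pi_l'$ equals $1$ on $[a_l,3a_l]$ and vanishes outside $(a_l/2,4a_l)$.

Let $M_0=6$ and $M_l=2M_{l-1}+8a_l$. By (5), $M_l\le C2^l$.

For each multiple $k$ of $2^l$ in $[0,T)$, we define a function $\phi_{l,k}$. Start with $\phi_{0,k}=\psi_k-\pi_0(r_{k+1})$. For $l\ge1$, write $k'=k+2^{l-1}$, $\phi^-=\phi_{l-1,k}$ and $\phi^+=\phi_{l-1,k'}$, and set

$$\phi_{l,k}=\lambda_l(r_{k'})(\phi^-+M_{l-1})+\rho_l(r_{k'})(\phi^+-M_{l-1})-\pi_l(r_{k'})-\pi_l(r_{k+2^l}).\tag{6}$$

Take $\Phi=\phi_{L,0}$.

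*Property (a).* Induction gives $|\phi_{l,k}|\le M_l$. The coefficient $\beta_k$ is the product of the factors $\lambda_l$ or $\rho_l$ along the path from the root to $\psi_k$. These coefficients are nonnegative and have sum at most $1$. For $k\ge1$, one of the factors is $\rho_l(r_k)$, which vanishes unless $r_k>2a_l\ge2$.

*Property (b).* We have $\phi^-+M_{l-1}\ge0\ge\phi^+-M_{l-1}$ and $\lambda_l'\le0\le\rho_l'$. By induction, every term obtained by differentiating (6) with respect to $r_h$ is nonpositive, and it vanishes if $r_h\le1/2$.

At a given point, the derivatives of at most one of $\phi^\pm$ contribute. The other terms involve only $r_{k'}$ and $r_{k+2^l}$, and each vanishes when its variable is at least $4a_l$. Thus level $l$ adds at most $8a_l$ to the sum in (b).

*Property (c).* We prove by induction on $l$ that the alternative in (c) holds for $\phi_{l,k}$ whenever $r_{k+2^l}\le3a_l$.

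If $r_{k+2^l}\ge a_l$, the last term of $\phi_{l,k}$ has slope $-1$. All other contributions to that derivative are nonpositive, so the first alternative holds. Suppose then that $r_{k+2^l}<a_l$. For $l=0$, this is the second alternative. For $l\ge1$, recall that $a_l\le3a_{l-1}$ and distinguish three cases.

- If $r_{k'}<a_l$, then $\lambda_l(r_{k'})=1$, and the induction hypothesis applies to $\phi^-$.
- If $a_l\le r_{k'}\le3a_l$, then the term $-\pi_l(r_{k'})$ has slope $-1$.
- If $r_{k'}>3a_l$, then $\rho_l(r_{k'})=1$, and the induction hypothesis applies to $\phi^+$.

*Property (d).* Regard all terms as functions of $x$. The functions $\lambda_l$, $\rho_l$ and $\pi_l/a_l$ are constant on $[0,a_l/2]$. Composed with the norm of a block, they have gradients bounded by $C/a_l$ and Hessians bounded by $C/a_l^2$, in any dimension.

Let $G_l$ be the largest supremum norm, and $H_l$ the largest $\alpha$-Hölder constant, of the gradients $\nabla\phi_{l,k}$. Then $G_0,H_0\le C$. By (6),

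$$\nabla\phi_{l,k}=\lambda_l\nabla\phi^-+\rho_l\nabla\phi^++\eta,$$

where $\eta$ collects the terms in which $\lambda_l$, $\rho_l$ or $\pi_l$ is differentiated. We have $\|\eta\|\le C2^l/a_l$. Since $\lambda_l+\rho_l\le1$, it follows that $G_l\le G_{l-1}+C2^l/a_l$. Hence $G_l\le C2^l/a_l$ by (5).

The Lipschitz constant of $\eta$ is then at most

$$C\big(G_{l-1}/a_l+M_{l-1}/a_l^2+1/a_l\big)\le C2^l/a_l^2.$$

A map that is bounded by $b$ and has Lipschitz constant $b/a$ is $\alpha$-Hölder with constant $2b/a^\alpha$. Apply this to $\eta$, $\lambda_l$ and $\rho_l$, and use $\lambda_l+\rho_l\le1$ once more. We obtain

$$H_l\le H_{l-1}+CG_{l-1}a_l^{-\alpha}+C2^la_l^{-1-\alpha}\le H_{l-1}+C2^la_l^{-1-\alpha}.$$

The last bound in (5) gives $H_L\le C$. ◀
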